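\documentclass[envcountsame,leqno]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\CSL}{\mathcal{CSL}}
\newcommand{\CSMS}{\mathbf{CSMS}}
\newcommand{\clsr}{\leftleftarrows}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\spnewtheorem{claim2}{Claim}{\bfseries}{\itshape}
\spnewtheorem{step}{Step}{\bfseries}{\normalfont}

\title{Comparative concept similarity over Euclidean Minspaces: Completeness and Optimal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The logic $\CSL$ compares the distances from an object to two concepts. Alenda, Olivetti and Schwind axiomatised it over minspaces, in which every non-empty set has a point nearest to any given object. We determine how many coordinates are needed if the objects are to be vectors. Every formula of size $n$ without nominals that is satisfiable in a minspace, symmetric or not, is satisfiable in a Euclidean minspace of dimension $O(n/\log n)$. If it has a finite symmetric model, the Euclidean model can be taken finite. Both bounds are optimal up to a constant factor, even if arbitrary norms are allowed. The axiomatisation is therefore complete for Euclidean minspaces, but not for those of any fixed dimension. In contrast, if nearest points are required only in definable sets, the plane suffices.
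\end{abstract}

\section{Introduction}

The logic of comparative concept similarity $\CSL$, due to Sheremet, Tishkovsky, Wolter and Zakharyaschev \cite{STWZ}, has a single non-classical connective. The concept $A\clsr B$ consists of the objects that are nearer to $A$ than to $B$. A knowledge base about fruit could contain
\[ \mathit{Nectarine}\sqsubseteq(\mathit{Peach}\clsr\mathit{Plum}). \]
In applications, similarity is commonly computed from numerical features such as weight and acidity, so that objects are points of some $\R^k$. The semantics of $\CSL$ admits far more general distances. It is thus natural to ask whether a consistent set of comparisons can always be explained by numerical features, and how many features this takes.

Alenda, Olivetti and Schwind \cite{AOS} study $\CSL$ over \emph{minspaces}, where the distance from a point to a non-empty set is always attained. They show that this semantics matches a preferential one, and that a simple system $\CSMS$ is complete for it. Their distances need not be symmetric, and they leave symmetric minspaces and other classes of models for future work.

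It is known from \cite{STWZ} that satisfiability is \textsc{ExpTime}-complete over finite distance spaces, with or without symmetry, and undecidable over finite subspaces of a fixed Euclidean space. Spaces in which distances need not be attained are treated in \cite{SWZ}. The distances between $N$ points of a symmetric space can be reproduced in $\R^N$ as far as their order is concerned \cite{BL}. For formulas with a finite symmetric model, this gives Euclidean models of exponential dimension. We know of no better published bound for $\CSL$, and of no Euclidean representation of the remaining consistent formulas.

Here we find how far the completeness theorem of \cite{AOS} can be strengthened in this direction. We work with the language of that paper, which has no nominals. We first show that a formula of size $n$ with a minspace model has one in Euclidean dimension $O(n/\log n)$, and has a finite one there if it has any finite symmetric model. So fewer features are needed than there are concepts being compared, although a formula can impose exact ties between distances.

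We then construct formulas of size $O(n)$ that have finite metric models, but have no minspace model in any normed space of dimension below $(1-o(1))\,n/\log n$. For finite models this is a volume estimate. The difficulty lies with infinite minspaces, which can use arbitrarily small scales. Together the two bounds show that the smallest formula which is valid over the minspaces in $\R^k$ and not derivable in $\CSMS$ has size $\Theta(k\log k)$.

Finally, we consider the weak Limit Assumption of \cite{AOS}, which asks for minima only in definable sets. Over abstract spaces it yields the same logic as the full assumption. Over Euclidean spaces it behaves quite differently: every consistent formula then has a model in the plane.

\section{The logic $\CSL$ and its Finite Models}

Formulas are built from propositional variables by $\neg$, $\sqcap$ and $\clsr$. The other Boolean connectives and $\bot$ are abbreviations. The \emph{size} of a formula is its number of distinct subformulas. Our asymptotic bounds also hold for the number of symbols, a variable counting as one symbol. Logarithms are to base $2$, and $|x|$ is the Euclidean norm of a vector $x$.

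\begin{definition}[Models]
A \emph{distance space} is a non-empty set $\Delta$ with a function $d:\Delta^2\to\R^{\ge0}$ that vanishes exactly on the diagonal. We write $d(x,Z)=\inf_{z\in Z}d(x,z)$, with $d(x,\emptyset)=\infty$. A \emph{model} $\M$ assigns a subset of $\Delta$ to each variable. The Boolean connectives are interpreted as usual, and
\[ (A\clsr B)^\M=\{x\mid d(x,A^\M)<d(x,B^\M)\}. \]
The model \emph{satisfies} $A$ if $A^\M\ne\emptyset$, and $A$ is \emph{valid} in it if $A^\M=\Delta$.

The space is a \emph{minspace} if $d(x,Z)$ is attained for every $x$ and every non-empty $Z\subseteq\Delta$. The model is a \emph{weak minspace model} if this holds for the non-empty sets of the form $Z=C^\M$.
\end{definition}

Thus a space is a minspace iff the distances from each point form a well-ordered set. Subsets of normed spaces always carry the induced distance, and a \emph{Euclidean minspace} is a minspace contained in some Euclidean space $\R^k$. The formula $\Box B=\neg(\neg B\clsr\bot)$ says that $B$ holds everywhere.

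We need just one fact about $\CSMS$, and only for Corollaries~\ref{cor:complete} and~\ref{cor:fixed}: \emph{a formula is derivable in $\CSMS$ iff it is valid in all minspace models} \cite{AOS}.

\begin{example}\label{ex:cycle}
Consider the formula saying that the sets $L_c$, $c\in\Z_3$, partition the space, and that $L_c\to(L_{c+1}\clsr L_{c-1})$ holds everywhere for each $c$. It has no finite symmetric model, as one sees by taking a closest pair of points in different classes. It does hold in the minspace $\{3^{-j}\mid j\ge0\}\subseteq\R$, with $3^{-j}$ in $L_{j\bmod3}$. So infinite Euclidean models cannot be avoided in general.
\end{example}

Our constructions start from a model of exponential size. The existence of such models is known \cite{STWZ,AOS}. We give the filtration argument in the form we need.

\begin{lemma}\label{lem:filtration}
If a formula $A$ of size $n$ is satisfied in a weak minspace model $\M$, then it is satisfied in a model $\T$ on a distance space $(T,\delta)$ with at most $2^n$ points. If $\M$ is finite and symmetric, then $\delta$ can be taken symmetric.
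\end{lemma}

\begin{proof}
Let $T$ be the set of classes of points of $\M$ that agree on all subformulas of $A$. Each class is definable. Choose a finite non-empty $F_s\subseteq s$ for each $s\in T$, taking $F_s=s$ if $\M$ is finite, and put $\delta(s,t)=\min_{x\in F_s}d(x,t)$. Since $d(x,t)$ is attained, $\delta(s,t)=0$ iff $s=t$. If $\M$ is finite and symmetric, $\delta$ is symmetric.

Put $s\in V^\T$ iff $s\subseteq V^\M$, for each variable $V$. This equivalence extends to the subformulas of $A$ by induction. For $B\clsr C$, the induction hypothesis gives $\delta(s,B^\T)=\min_{x\in F_s}d(x,B^\M)$, and likewise for $C$. Either $d(x,B^\M)<d(x,C^\M)$ for all $x\in s$, or $d(x,B^\M)\ge d(x,C^\M)$ for all $x\in s$. Both inequalities pass to minima over a finite set. \qed
\end{proof}

Fix such a model $\T$ and call its points \emph{types}. Only the order of distances matters, so we assume that $\delta$ has values in $\{0,\dots,R-1\}$ for some integer $R$. Let $C_1,\dots,C_n$ be the subformulas of $A$. If $C_i^\T\neq\emptyset$, let $f_i(s)$ be an element of $C_i^\T$ minimising $\delta(s,\cdot)$. Otherwise let $f_i(s)=s$. We also put $f_0(s)=s$.

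The next lemma says what another space must reproduce in order to satisfy $A$.

\begin{lemma}\label{lem:transfer}
Let $(X,d)$ be a distance space and $\tau:X\to T$ a surjection; call $\tau(x)$ the type of $x$. Suppose that for each $x\in X$, of type $s$ say, there is a set $W_x$ of points of types other than $s$ such that:
\begin{description}
\item[(W1)] every $f_i(s)\ne s$ is the type of a point of $W_x$;
\item[(W2)] for $y,y'\in W_x$, $d(x,y)<d(x,y')$ iff $\delta(s,\tau(y))<\delta(s,\tau(y'))$;
\item[(W3)] if $y\in W_x$, $z\notin W_x$ and $\tau(z)\ne s$, then $d(x,y)\le d(x,z)$.
\end{description}
Then the model $\X$ on $X$ given by $V^\X=\tau^{-1}(V^\T)$ satisfies $A$.
\end{lemma}

\begin{proof}
We show $C_i^\X=\tau^{-1}(C_i^\T)$ by induction on subformulas. Suppose this holds for $C_i$, and let $\tau(x)=s$. The numbers $d(x,C_i^\X)$ and $\delta(s,C_i^\T)$ are both $\infty$ if $C_i^\T=\emptyset$, and both $0$ if $s\in C_i^\T$.

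In the remaining case take $y_i\in W_x$ of type $f_i(s)$. By (W2), (W3) and the choice of $f_i(s)$, no point of $C_i^\X$ is nearer to $x$ than $y_i$. The two numbers are then $d(x,y_i)$ and $\delta(s,f_i(s))$, both positive and finite. By (W2), this gives the induction step for $C_i\clsr C_j$. The Boolean steps are immediate. \qed
\end{proof}

\section{Euclidean Models of Small Dimension}

\begin{theorem}[Upper bound]\label{th:upper}
There is a constant $c$ such that the following holds for every formula $A$ of size $n\ge2$.
\begin{enumerate}
\item If $A$ has a minspace model, then it has a minspace model contained in Euclidean $\R^k$, with $k\le cn/\log n$.
\item If $A$ has a finite symmetric model, then it has a model on a finite subset of Euclidean $\R^k$, with $k\le cn/\log n$.
\end{enumerate}
\end{theorem}

Both parts come from one finite configuration, in which every point sees the types it needs at exactly the same distance. A few more coordinates will then put these distances in the right order. Let $\T$ and the maps $f_i$ be as above.

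\begin{proposition}\label{prop:skeleton}
There are a finite set $Y$, a relation $\to$ on $Y$, and maps $\tau,\pi:Y\to T$, $\ell:Y\to\Z_3$ and $p:Y\to\R^{k_0}$, with $k_0=O(n/\log n)$, such that:
\begin{description}
\item[(S1)] $\tau$ is onto, and for all $v\in Y$ and $0\le i\le n$ there is $v'$ with $v\to v'$ and $\tau(v')=f_i(\tau(v))$;
\item[(S2)] if $v\to v'$, then $\pi(v')=\tau(v)$, $\ell(v')=\ell(v)+1$ and $|p(v)-p(v')|^2=3/2$;
\item[(S3)] if $\tau(v)\ne\tau(v')$, and neither $v\to v'$ nor $v'\to v$, then $|p(v)-p(v')|^2\ge8/5$.
\end{description}
\end{proposition}

A type carries up to $n$ bits, all of which may change between $s$ and $f_i(s)$. We replace types by records of recent history, which change by only $O(\log n)$ bits at each move. A record is then stored as a sum of random vectors.

The following lemma keeps these sums apart. Its saving of a logarithmic factor is the phenomenon found by Erd\H{o}s and R\'enyi in coin weighing \cite{ER}. Storing a word as a sum of random vectors, one for each position, is the idea of superposition codes \cite{JB}.

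\begin{lemma}\label{lem:compress}
For all integers $Q,S\ge2$ there are unit vectors $g_1,\dots,g_Q$ in a Euclidean space of dimension $O(S\log Q/\log S)$ such that
\[ \Bigl|\sum_i u_ig_i\Bigr|^2\ge\tfrac45\min(|u|^2,2) \]
for every $u\in\{0,\pm\frac12,\pm1\}^Q$ with at most $S$ non-zero entries.
\end{lemma}

\begin{proof}
Let $k=\lceil c_1S\log Q/\log(2S)\rceil$, where $c_1$ is a large absolute constant. Take independent centred Gaussian vectors $\gamma_1,\dots,\gamma_Q\in\R^k$ with covariance $\frac{9}{10k}I$. Then $|\sum u_i\gamma_i|^2$ is distributed as $\frac9{10}|u|^2\chi/k$, where $\chi$ is chi-squared with $k$ degrees of freedom. By the Chernoff bound, $(te^{1-t})^{k/2}$ bounds $\Pr(\chi\le tk)$ for $t<1$, and bounds $\Pr(\chi\ge tk)$ for $t>1$.

Let $u$ have $j\ge1$ non-zero entries, so that $|u|^2\ge j/4$. If the required inequality fails for $u$ and the $\gamma_i$, then
\[ \chi/k\le t_j:=\tfrac89\min(1,8/j). \]
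The numbers $t_je^{1-t_j}$ are all below $1$ and are $O(1/j)$. Hence they are at most $(2j)^{-2a}$ for an absolute constant $a>0$. There are at most $(4Q)^j$ such vectors $u$, so the probability of any failure is at most
\[ \sum_{j=1}^S(4Q)^j(2j)^{-ak}. \]
The function $j/\log(2j)$ is non-decreasing on the positive integers. For large $c_1$ we therefore have $ak\log(2j)\ge j\log(16Q)$ for all $j\le S$, and the sum is at most $\sum_{j\ge1}4^{-j}=1/3$.

Also $k\ge c_1\log Q$. The bound with $t=10/9$ then shows that, for large $c_1$, the probability that some $|\gamma_i|$ exceeds $1$ is at most $1/3$. Fix an outcome avoiding both events and put $g_i=(\gamma_i,\sqrt{1-|\gamma_i|^2})\in\R^{k+1}$. The extra coordinate cannot decrease the norm of a linear combination. \qed
\end{proof}

We build the configuration in three steps. Put
\[ h=\lceil n/\log n\rceil,\qquad D=3h+1,\qquad P=12h. \]

\begin{step}
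Since $n^h\ge2^n$, we can give the types distinct names in $\{1,\dots,n\}^h$. A \emph{run} consists of types $s_0,s_1,\dots$ and indices $i_1,i_2,\dots\in\{0,\dots,n\}$ with $s_m=f_{i_m}(s_{m-1})$. At time $m=qh+r$, where $q\ge0$ and $1\le r\le h$, the run emits the symbol
\[ \sigma_m=(i_m,\ \text{the $r$-th letter of the name of }s_{qh}). \]
The alphabet $\Sigma$ of symbols has $n(n+1)$ elements.
\end{step}

\begin{claim2}\label{cl:decode}
For $m\ge D$, the residue of $m$ modulo $h$ and the word $\sigma_{m-D+1}\cdots\sigma_m$ determine $s_{m-1}$ and $s_m$.
\end{claim2}

\begin{step}
Take a Euclidean space with orthonormal basis $e(j,\sigma)$, where $j\in\Z_P$ and $\sigma\in\Sigma$. We call $j$ a \emph{slot}. Let $Y$ be the finite set of all vectors
\[ v=\tfrac12e(m-D,\sigma_{m-D})+\sum_{j=m-D+1}^{m}e(j,\sigma_j) \]
arising from some run at some time $m\ge D+1$. The vector $v$ determines $m$ modulo $P$, which we call its \emph{phase}, and the symbols in its $D+1$ occupied slots. By Claim~\ref{cl:decode} we may define
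\[ \tau(v)=s_m,\qquad \pi(v)=s_{m-1},\qquad \ell(v)=m\bmod3. \]
If $v$ has phase $m$, we write $v\to v'$ when $v'$ has phase $m+1$ and has the same symbols as $v$ in the slots $m-D+1,\dots,m$.
\end{step}

\begin{claim2}\label{cl:formal}
(I) Condition (S1) holds.
(II) If $v\to v'$, then $\pi(v')=\tau(v)$. Moreover, the non-zero entries of $v'-v$ are $1,-\frac12,-\frac12$, and their slots are distinct modulo $3$.
(III) Under the hypotheses of (S3), $|v-v'|^2\ge2$.
\end{claim2}

\begin{step}
Apply Lemma~\ref{lem:compress} with $Q=Pn(n+1)$ and $S=2D+2$. This gives unit vectors $g(j,\sigma)$ in a Euclidean space $E$. Let $p$ be the linear map into the orthogonal sum $E\oplus E\oplus E$ that sends $e(j,\sigma)$ to the copy of $g(j,\sigma)$ in summand number $j\bmod3$.
\end{step}

\begin{claim2}\label{cl:final}
The space $E$ has dimension $O(n/\log n)$, and (S2) and (S3) hold.
\end{claim2}

Proposition~\ref{prop:skeleton} follows from these claims, whose proofs we now give.

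\begin{proof}[Claim~\ref{cl:decode}]
As $D\ge2h$, the times $m-D+1,\dots,m$ include a whole block $qh+1,\dots,qh+h$. Its position in the word is known from $m\bmod h$. The block spells the name of $s_{qh}$. The word also contains $i_{qh+1},\dots,i_m$, from which we compute $s_{qh+1},\dots,s_m$. \qed
\end{proof}

\begin{proof}[Claim~\ref{cl:formal}]
(I) Runs that use only $f_0$ show that $\tau$ is onto. If $v$ arises from a run at time $m$, continue the first $m$ moves of that run with $i_{m+1}=i$. The vector at time $m+1$ is the required $v'$.

(II) Let $v$ have phase $m$, and let $v'$ arise from a run at time $m'$. At time $m'-1\ge D$, the last $D$ symbols of this run are those of weight $1$ in $v$. Claim~\ref{cl:decode} gives $\pi(v')=\tau(v)$. The entries $1,-\frac12,-\frac12$ lie in the slots $m+1$, $m-D+1$ and $m-D$. These are distinct modulo $3$ because $D\equiv1\pmod3$.

(III) Exchanging $v$ and $v'$ if necessary, let their phases be $m$ and $m+a$, with $0\le a\le P/2$.
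\begin{itemize}
\item If $a=0$, then by Claim~\ref{cl:decode} the symbols differ in a slot of weight $1$. This slot contributes $2$ to $|v-v'|^2$.
\item If $a=1$, the slot $m+1$ contributes $1$. Since $v\not\to v'$, the symbols differ in one of the slots $m-D+1,\dots,m$, which contributes at least $1$.
\item If $a\ge2$, the slots $m+a-1$ and $m+a$ have weight $1$ in $v'$. They are empty in $v$ because $D<P/2$, so each contributes $1$. \qed
\end{itemize}
\end{proof}

\begin{proof}[Claim~\ref{cl:final}]
We have $S=6h+4$ and $\log Q=O(\log S)$, so $\dim E=O(h)$. If $v\to v'$, then by Claim~\ref{cl:formal}(II) the vector $p(v'-v)$ is a sum of three orthogonal vectors of lengths $1,\frac12,\frac12$. This gives (S2).

For (S3), the vector $u=v-v'$ has at most $S$ non-zero entries, all in $\{\pm\frac12,\pm1\}$. Split it as $u^0+u^1+u^2$ according to the slot modulo $3$. By Lemma~\ref{lem:compress} and Claim~\ref{cl:formal}(III),
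\[ |p(u)|^2\ge\tfrac45\sum_{b=0}^2\min(|u^b|^2,2)\ge\tfrac45\min(|u|^2,2)=\tfrac85. \]
\qed
\end{proof}

\begin{proof}[Theorem~\ref{th:upper}]
By (S2) and (S3), elements of $Y$ of different types have different images under $p$. In both constructions below we may therefore give the type $\tau(v)$ to any point whose first component is $p(v)$.

1. We add one coordinate, modelled on Example~\ref{ex:cycle}. Put $z_j=3^{-j}/4$ for $j\ge0$. For fixed $j$, the number $|z_j-z_{j'}|$ is smaller than $z_j$ and strictly increasing in $j'$ when $j'>j$. It is larger than $z_j$ when $j'<j$. Let $X\subseteq\R^{k_0+1}$ consist of the points
\[ x(v,m)=\bigl(p(v),\ z_{Rm+\delta(\pi(v),\tau(v))}\bigr),\qquad v\in Y,\quad m\ge0,\quad m\equiv\ell(v)\pmod3. \]
For each $v'$, the distance from a fixed point of $X$ to $x(v',m')$ is eventually increasing in $m'$. Since $Y$ is finite, the distances from a fixed point form a finite union of well-ordered sets. Hence $X$ is a minspace.

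Let $x=x(v,m)$ have type $s$ and last coordinate $z_j$, so that $Rm\le j<R(m+1)$. Put
\[ W_x=\{x(v',m+1)\mid v\to v',\ \tau(v')\ne s\}. \]
Condition (W1) follows from (S1). By (S2), the squared distance from $x$ to a point of $W_x$ of type $t$ is
\[ \tfrac32+\bigl(z_j-z_{R(m+1)+\delta(s,t)}\bigr)^2. \]
This is strictly increasing in $\delta(s,t)$, which gives (W2). It is also less than $\frac32+\frac1{16}<\frac85$.

For (W3), let $x(v',m')\notin W_x$ have type other than $s$. If $v$ and $v'$ are unrelated by $\to$, we apply (S3). Otherwise $|p(v)-p(v')|^2=3/2$, and $m'\notin\{m,m+1\}$ by the congruence condition and the definition of $W_x$. The last coordinate $z_{j'}$ of $x(v',m')$ then has $j'<j$ or $j'\ge R(m+2)$. In either case the point is farther from $x$ than all of $W_x$. So Lemma~\ref{lem:transfer} applies.

2. By Lemma~\ref{lem:filtration} we may take $\delta$ symmetric. Let $a_c,b_c$, for $c\in\Z_3$, be an orthonormal basis of $\R^6$. Put $\theta(v)=\delta(\pi(v),\tau(v))/R\in[0,1)$ and
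\[ q(v)=a_{\ell(v)}+\cos\theta(v)\,a_{\ell(v)-1}+\sin\theta(v)\,b_{\ell(v)}. \]
Let $X\subseteq\R^{k_0+6}$ be the finite set of points $x(v)=(p(v),q(v)/10)$. We have $|q(v)|^2=2$, and $\langle q(v),q(v')\rangle=\cos\theta(v')$ if $v\to v'$. Since $\delta$ is symmetric,
\[ |x(v)-x(v')|^2=\frac32+\frac{4-2\cos\bigl(\delta(\tau(v),\tau(v'))/R\bigr)}{100} \]
whenever $v\to v'$ or $v'\to v$. This is strictly increasing in $\delta(\tau(v),\tau(v'))$, and is less than $8/5$. Let $W_{x(v)}$ consist of these points $x(v')$ with $\tau(v')\ne\tau(v)$. Then (W1)--(W3) follow from (S1), the displayed formula and (S3) respectively. \qed
\end{proof}

\begin{corollary}\label{cor:complete}
$\CSMS$ is sound and complete for the class of Euclidean minspaces.
\end{corollary}

\begin{remark}
It is stated in \cite{AOS}, with reference to \cite{STWZ}, that $\CSL$ separates symmetric from non-symmetric minspaces. This is true of finite spaces, as Example~\ref{ex:cycle} and Lemma~\ref{lem:filtration} show. By Theorem~\ref{th:upper} it is not true of minspaces as they are defined in \cite{AOS} and here, where only distances from a point to a set must be attained.
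\end{remark}

\section{Optimality of the Dimension}

\begin{theorem}[Lower bound]\label{th:lower}
For every $n\ge2$ there is a formula $\Phi_n$ with $O(n)$ symbols that has a finite metric model and has the following property. If $\Phi_n$ has a minspace model contained in a real normed space of dimension $k$, then
\[ (8n+17)^k\ge\frac{2^{n+1}}{9(n+2)}. \]
In particular $k\ge(1-o(1))\,n/\log n$.
\end{theorem}

The formula describes a de Bruijn graph with a counter modulo $3$. A \emph{label} is a pair $(w,c)\in\{0,1\}^n\times\Z_3$. Its \emph{successors} are the two labels $(w_2\cdots w_nb,\,c+1)$ with $b\in\{0,1\}$. Put $\nu=n+2$. Every label can be reached from every other in at most $\nu$ moves.

We use variables $L_0,L_1,L_2$ and $B_1,\dots,B_n$. Write $B_i^1=B_i$, $B_i^0=\neg B_i$ and $N_{c,b}=L_{c+1}\sqcap B_n^b$.

\begin{definition}
$\Phi_n$ is $\Box\Psi$, where $\Psi$ is the conjunction of the statement that exactly one $L_c$ holds and of the following formulas, for all $c\in\Z_3$ and $b,e\in\{0,1\}$:
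\begin{align}
L_c&\to\neg(\neg L_c\clsr N_{c,b}),\label{f:a}\\
L_c\sqcap B_i^e&\to\neg(B_i^{1-e}\clsr N_{c,b})&&(1\le i\le n),\label{f:b}\\
L_c\sqcap B_{i+1}^e&\to\bigl(N_{c,b}\clsr(N_{c,b}\sqcap B_i^{1-e})\bigr)&&(1\le i<n).\label{f:c}
\end{align}
\end{definition}

For a finite metric model, take the labels as points. Two distinct labels are at distance $1$ if one is a successor of the other, and at distance $2$ otherwise. Formulas \eqref{f:a} and \eqref{f:b} hold because $1$ is the least positive distance. Formula \eqref{f:c} holds because the only points of $L_{c+1}$ at distance $1$ from $(w,c)$ are its successors.

In any model of $\Phi_n$, the variables assign a label to each point.

\begin{lemma}\label{lem:radius}
In a symmetric minspace model of $\Phi_n$, each point $x$ has a radius $\rho(x)\in(0,\infty)$ such that:
\begin{enumerate}
\item if $x$ and $y$ have different labels, then $d(x,y)\ge\max(\rho(x),\rho(y))$;
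\item each successor of the label of $x$ is the label of a point $y$ with $d(x,y)=\rho(x)$ and $\rho(y)\le\rho(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ have label $(w,c)$, and let $\rho(x)$ be its distance to $\neg L_c$. By \eqref{f:c}, $N_{c,b}$ is non-empty, and its points nearest to $x$ have label $(w_2\cdots w_nb,c+1)$. Since $N_{c,b}$ is contained in $\neg L_c$, formula \eqref{f:a} shows that these points are at distance $\rho(x)$. Thus $\rho(x)$ is positive and finite.

A point with a different label from $x$ lies in $\neg L_c$ or in some $B_i^{1-w_i}$. By \eqref{f:b} its distance from $x$ is at least $\rho(x)$. Symmetry gives part 1, and part 1 gives the inequality in part 2. \qed
\end{proof}

We next record the usual expansion estimate for this graph. For a set $H$ of labels, let $\partial H$ be the set of members of $H$ with a successor outside $H$.

\begin{lemma}\label{lem:expand}
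If $2^n\le|H|\le2^{n+1}$, then $|\partial H|\ge2^{n+1}/(3\nu)$.
\end{lemma}

\begin{proof}
Let $Z_0$ be a uniformly random label, and let $Z_{j+1}$ be a uniformly random successor of $Z_j$. Each $Z_j$ is uniform. Choose $J$ uniformly from $\{n,n+1,n+2\}$, independently of the walk. Then $Z_J$ is uniform and independent of $Z_0$. So with probability at least $2/9$ we have $Z_0\in H$ and $Z_J\notin H$. In that event one of $Z_0,\dots,Z_{\nu-1}$ lies in $\partial H$. Hence $\nu|\partial H|/(3\cdot2^n)\ge2/9$. \qed
\end{proof}

The following lemma is the one place where we use minima in sets that need not be definable.

\begin{lemma}\label{lem:isolated}
Let $X$ be a minspace contained in a finite-dimensional normed space. Then every non-empty closed subset $K$ of the closure of $X$ has an isolated point.
\end{lemma}

\begin{proof}
Each point of $X$ is isolated in $X$, so $X$ is countable. Let $z\in X$. The distances from $z$ to points of $X$ form a well-ordered subset of $\R$. Its closure is again well-ordered, and so is countable. Thus the function $q\mapsto\|q-z\|$ takes countably many values on $K$.

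By Baire's theorem, every non-empty open subset of $K$ has a non-empty open subset on which this function is constant. So the points of $K$ near which it is constant form a dense open subset of $K$. A second application of Baire's theorem gives a point $o\in K$ such that, for \emph{every} $z\in X$, the function $\|\cdot-z\|$ is constant on some neighbourhood of $o$ in $K$.

Suppose that $o$ is not isolated in $K$. Choose $q_j\in K\setminus\{o\}$ tending to $o$, and write $q_j=o+t_ju_j$ with $t_j>0$ and $\|u_j\|=1$. Passing to a subsequence, assume $\|u_j-u_1\|<1/2$ for all $j$. Take $z\in X$ so near to $q_1$ that $z=o+tu$ with $t>0$, $\|u\|=1$ and $\|u-u_1\|<1/2$. For all large $j$ we have $t_j<t$, and then
\[ \|z-q_j\|=\|(t-t_j)u+t_j(u-u_j)\|<t=\|z-o\|. \]
This contradicts the choice of $o$. \qed
\end{proof}

We also use two standard facts about a normed space of dimension $k$. First, by comparing volumes, a ball of radius $r$ contains at most $(1+2r/\varepsilon)^k$ points at mutual distances at least $\varepsilon$. Second, if $\|x\|\ge\|x'\|>0$ and $\hat x=x/\|x\|$, the triangle inequality gives
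\begin{equation}\label{eq:radial}
\|x-x'\|\le\|x\|-\|x'\|+\|x'\|\,\|\hat x-\hat x'\|.
\end{equation}
We apply \eqref{eq:radial} as in proofs of the Besicovitch covering theorem \cite{FL}.

\begin{proof}[Theorem~\ref{th:lower}]
Let $\Phi_n$ hold in a minspace $X$ in a normed space of dimension $k$. Put $M=(8\nu+1)^k=(8n+17)^k$, and suppose that $M<2^{n+1}/(9\nu)$. In particular $M<2^n$. Let $K$ be the closed set of points of the ambient space all of whose neighbourhoods contain every label.

\smallskip\noindent\emph{(i) For every $x\in X$ we have $\rho(x)\le d(x,K)\le2\nu\rho(x)$.}

The first inequality follows from Lemma~\ref{lem:radius}(1). By Lemma~\ref{lem:radius}(2), every label occurs within distance $\nu\rho(x)$ of $x$. Choose one such point for each label. If they all had radius greater than $\rho(x)/2$, the volume bound would give $3\cdot2^n\le(1+4\nu)^k\le M$, which is false. So there is a point $y$ with $\|y-x\|\le\nu\rho(x)$ and $\rho(y)\le\rho(x)/2$.

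Iterating, we obtain a Cauchy sequence whose radii tend to $0$ and whose limit is within $2\nu\rho(x)$ of $x$. Every label occurs within $\nu\rho(y)$ of each term $y$, so the limit is in $K$. This proves (i), and shows that $K\ne\emptyset$.

\smallskip\noindent\emph{(ii) Some annulus carries between one third and two thirds of the labels.}

By Lemma~\ref{lem:isolated}, $K$ has an isolated point, which we take as the origin. By (i), it is not in $X$. Choose $r_0>0$ such that $d(x,K)=\|x\|$ whenever $\|x\|\le r_0$. For such $x\in X$,
\begin{equation}\label{eq:scale}
\|x\|/(2\nu)\le\rho(x)\le\|x\|.
\end{equation}
In a shell $r\le\|x\|\le2r$ with $2r\le r_0$, points with different labels are therefore at least $r/(2\nu)$ apart. So the shell carries at most $M$ labels.

Let $H_j$ be the set of labels occurring in the annulus $2^{-j}r_0\le\|x\|\le r_0$, for $j\ge1$. Then $|H_1|\le M$ and $|H_{j+1}|\le|H_j|+M$. Every label belongs to some $H_j$, because $0\in K$. Since $M<2^n$, there is a $j$ with $2^n\le|H_j|\le2^{n+1}$. Put $H=H_j$ and $r=2^{-j}r_0$.

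\smallskip\noindent\emph{(iii) We have $|\partial H|\le3M$.}

For each label in $\partial H$, choose a point $x$ of the annulus with that label. By Lemma~\ref{lem:radius}(2) there is a point $y$ with $\|x-y\|=\rho(x)$ whose label is not in $H$. This $y$ lies outside the annulus.

At most $2M$ of the chosen points lie in the innermost or the outermost shell. The others satisfy $2r<\|x\|<r_0/2$. For these, \eqref{eq:scale} gives $\|y\|\le2\|x\|<r_0$. Hence $\|y\|<r$, and so $\rho(x)>\|x\|-r$. If $x,x'$ are two of them with $\|x\|\ge\|x'\|$, then Lemma~\ref{lem:radius}(1) and \eqref{eq:radial} give
\[ \|x\|-r<\|x-x'\|\le\|x\|-\|x'\|+\|x'\|\,\|\hat x-\hat x'\|. \]
Thus $\|\hat x-\hat x'\|>1-r/\|x'\|>1/2$. By the volume bound there are at most $5^k\le M$ such points, which proves (iii).

\smallskip
Now $|\partial H|\le3M<2^{n+1}/(3\nu)$, contradicting Lemma~\ref{lem:expand}. \qed
\end{proof}

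\begin{corollary}\label{cor:fixed}
$\CSMS$ is not complete for the minspaces of any fixed finite-dimensional normed space. As $k\to\infty$, the least size of a formula that is valid in all minspace models in Euclidean $\R^k$, but is not derivable in $\CSMS$, is $\Theta(k\log k)$.
\end{corollary}

\begin{proof}
No $\neg\Phi_n$ is derivable. By Theorem~\ref{th:lower}, it is valid over minspaces in dimension $k$ once $n$ is large, and $n=\lceil2k\log k\rceil$ suffices for large $k$. Conversely, let $B$ of size $n$ be underivable and valid over the minspaces in $\R^k$. Applying Theorem~\ref{th:upper} to $\neg B$ gives $c(n+1)/\log(n+1)>k$, so $n=\Omega(k\log k)$. \qed
\end{proof}

\begin{remark}\label{rem:nominal}
Theorem~\ref{th:upper} fails if one adds a nominal $\{a\}$, that is, a concept denoting a single point. In $\Psi$, require exactly one of $L_0,L_1,L_2,\{a\}$ to hold, and add the conjuncts $L_c\to\neg(N_{c,0}\clsr\{a\})$. Then $L_0\sqcap\Box\Psi$ is satisfied by our finite model with $a$ added at distance $1$ from every label.

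In a minspace model in a normed space of dimension $k$, take $a$ as the origin. Lemma~\ref{lem:radius} still applies to the other points. So all labels occur, and now $\|x\|\le\rho(x)$. By \eqref{eq:radial}, points with different labels have directions at least $1$ apart. Hence $3\cdot2^n\le3^k$, and $k=\Omega(n)$.
\end{remark}

\section{The Weak Limit Assumption}

By Lemma~\ref{lem:filtration}, minspace models and weak minspace models satisfy the same formulas. The corresponding fact for preferential models is noted in \cite{AOS}. Theorem~\ref{th:lower} nevertheless depends on the difference between them.

\begin{theorem}\label{th:plane}
Every formula that has a minspace model has a weak minspace model contained in the Euclidean plane. The plane cannot be replaced by the line.
\end{theorem}

\begin{proof}
Take $\T$ from Lemma~\ref{lem:filtration}, rescaled so that $\delta\le1$. We may assume that there are at least two types. Choose distinct complex numbers $\omega_t$, $t\in T$, of modulus $1$ and real part at least $1/2$. Let $\gamma\in(0,1]$ be a lower bound for their mutual distances, and put $\lambda=\gamma/100$.

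Fix a type $s_0$, and consider the tree of sequences $s_0s_1\cdots s_m$ in which consecutive types differ. Give this node depth $m$, type $s_m$ and position
\[ \sum_{j=1}^m\lambda^j\bigl(1+\lambda^2\delta(s_{j-1},s_j)\bigr)\,\omega_{s_1}\cdots\omega_{s_j}\in\mathbb{C}. \]
All descendants of a node of depth $j$ lie within $3\lambda^{j+1}$ of it.

Let $x$ have depth $m$ and type $s$. Its children are at distance at most $\lambda^{m+1}+\lambda^{m+3}$ from it. We check that every other node $z\ne x$ is farther away.
\begin{itemize}
\item Let $z$ be a proper descendant of a child $y$ of $x$. The component of $z-x$ in the direction of $y-x$ is at least $\lambda^{m+1}+\lambda^{m+2}/2-3\lambda^{m+3}$.
\item Let $z$ be the ancestor of $x$ of depth $j-1$, where $j\le m$. Then $|x-z|\ge\lambda^j-3\lambda^{j+1}\ge90\lambda^{m+1}$.
\item Otherwise the sequences $x$ and $z$ first differ at some position $j\le m$. Then $|x-z|\ge\gamma\lambda^j-2\lambda^{j+2}-6\lambda^{j+1}\ge90\lambda^{m+1}$.
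\end{itemize}
Each of these bounds exceeds $\lambda^{m+1}+\lambda^{m+3}$. In particular, distinct nodes have distinct positions.

For $t\ne s$, the distance from $x$ to the nodes of type $t$ is thus attained at a child, and equals $\lambda^{m+1}(1+\lambda^2\delta(s,t))$. Let each node satisfy the same variables as its type. By induction it satisfies exactly the same formulas as its type. Every definable set is then a finite union of type classes, so the model is a weak minspace model.

For the last assertion, take the formula saying that the three disjoint concepts $V_1\sqcap V_2$, $V_1\sqcap\neg V_2$ and $\neg V_1\sqcap V_2$ are non-empty and equally distant. It is satisfiable in a space of four equidistant points. A weak minspace model must contain three distinct points at the same distance from one point, which is impossible in $\R$. \qed
\end{proof}

\section{Conclusion}

For $\CSL$ without nominals, the dimension needed in the worst case to realise a satisfiable formula of size $n$ is $\Theta(n/\log n)$. This holds both for minspaces and for finite symmetric spaces. Under the weak Limit Assumption the answer is $2$.

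The closest geometric results concern embeddings of a given finite set. Frankl and Maehara \cite{FM} use random projections to represent graphs by short and long distances. Lower bounds of order $\log N/\log\log N$ for graphs of bounded degree on $N$ vertices go back to Reiterman, R\"odl and \v{S}i\v{n}ajov\'a \cite{RRS}, and the finite case of Theorem~\ref{th:lower} is an estimate of that kind. Avdiukhin, Chatziafratis, Fischer and Yaroslavtsev \cite{ACFY} preserve the ordered lists of $q$ nearest neighbours of $N$ points in dimension polynomial in $q$ and $\log N$. Our problem has $q\approx n$ and $N\le2^n$. It also involves exact ties and non-symmetric distances, but it lets us replace one object by many, and Step~1 uses this freedom to reach a sublinear dimension. Modal logics with a fixed distance threshold, a different language from ours, are also known to distinguish dimensions \cite{AGHSW}.

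Several questions remain. We have not determined the leading constant in the bound. The lower bound holds for every norm, whereas the upper bound obtains its exact ties from orthogonality, and we do not know whether it holds in every normed space of dimension $cn/\log n$. Finally, Remark~\ref{rem:nominal} shows that nominals change the answer, and we leave open its exact order in their presence.

\end{document}
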